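# Repeating the Cross-Validation in Every Bootstrap Sample: Coverage Accuracy of Automatic Confidence Intervals in Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bootstrap interval for a regression function can keep the cross-validated bandwidth frozen, or select it again in every resample. We show that repeated selection improves the order of the coverage error. We assume an equispaced design, smooth kernels, smooth mean and variance functions, errors with all moments, and sufficiently accurate variance estimates and pilot bandwidths. For the Gaussian kernel and global cross-validation, the two-sided error drops from exact order $n^{-1/5}$ to exact order $n^{-4/15}$. For local cross-validation over a window of $n^\lambda$ bandwidths, $0<\lambda<2/15$, at a point of nonzero curvature, it drops from exact order $n^{-\lambda}$ to $O(n^{-2/5+2\lambda+\varepsilon})$. In the local case the pilot need not estimate the curvature consistently: the correct sign and order of magnitude suffice.

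## 1 Introduction

Suppose that
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-\tfrac12)/n,\quad 1\le i\le n,\tag{1.1}$$
with independent centred errors of variances $\sigma^2(x_i)$. We want a confidence interval for $m(x_0)$, $0<x_0<1$, based on the studentized error $R$ of a kernel estimator with a data-driven bandwidth $\hat h$.

Sommerfeld (1997) chooses $\hat h$ by full cross-validation and estimates the law of $R$ by Bunke's moment-oriented bootstrap. He proves first order validity and leaves the higher order behaviour of the coverage open. His procedure repeats the cross-validation in every bootstrap sample. This step is expensive, and first order theory gives no reason for it. We ask what it achieves.

The table gives the coverage errors for the Gaussian kernel and $m\in C^4$, under the assumptions of section 2. The cross-validation weight is positive at $x_0$, and one-sided levels differ from $1/2$. The theorems cover kernels of every even order.

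| Selector and interval | Frozen bandwidth | Repeated selection |
|---|---|---|
| global, one-sided | exactly $n^{-1/5}$ | $O(n^{-2/9})$ |
| global, two-sided, Gaussian pilot kernel | exactly $n^{-1/5}$ | exactly $n^{-4/15}$ |
| global, two-sided, pilot kernel with $L''(0)=0$, nonrandom pilot bandwidth | exactly $n^{-1/5}$ | $O(n^{-2/5+\varepsilon})$ |
| local, $m''(x_0)\ne0$, one- or two-sided | exactly $n^{-\lambda}$ | $O(n^{-2/5+2\lambda+\varepsilon})$ |

There are two mechanisms. First, for the Gaussian kernel cross-validation inflates the variance of the noise in $R$. We compute the inflation and show that repeated selection reproduces it. Second, cross-validation fixes the ratio of squared bias to variance. If it is done locally, the law of $R$ is almost independent of the size of $m''(x_0)$, so that errors of the pilot hardly matter.

The closest earlier work is Hall & Kang (2001). They asked whether a plug-in bandwidth for a density estimator should be recomputed in the resamples, and found no general first order improvement. Our answer for cross-validation is different. Neumann (1995) obtained coverage rates for normal-type intervals with data-driven bandwidths. For nonrandom bandwidths, Härdle & Marron (1991) used an oversmoothed pilot, and Cao-Abad (1991) proved the rate $n^{-2/9}$ for the wild bootstrap. Coverage expansions for nonrandom bandwidths are due to Hall (1992) and Calonico, Cattaneo & Farrell (2018, 2022). Our pilot terms $c_n$ and $d_n^\circ$ have counterparts there, and we do not claim better rates than explicit bias correction attains with nonrandom bandwidths. To our knowledge the explicit selection term for these intervals, its removal by the bootstrap, and theorem 4.2 are new.

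Several ingredients are borrowed. The linearization of $\hat h$ goes back to Härdle, Hall & Marron (1988). Neumann & Polzehl (1998) used strong approximation for bootstrap bands. Local cross-validation was studied by Vieu (1991), and Gasser, Kneip & Köhler (1991) tied an auxiliary window to the bandwidth by a factor $n^\lambda$. The known ratio of bias to standard deviation at an optimal bandwidth was used for intervals by Armstrong & Kolesár (2020), and in tail estimation by Ferreira & de Vries (2004).

Our setting differs from Sommerfeld's. The kernels are smooth, a weight function replaces boundary kernels, and the bandwidth ranges between two powers of $n$. The accuracy of the variance estimates and of the pilot bandwidth is assumed. All results are for fixed $m$.

## 2 The selectors and the two bootstraps

We write $X_n=\tilde O(a_n)$ if $P(|X_n|>n^\varepsilon a_n)=O(n^{-D})$ for all $\varepsilon,D>0$. For nonrandom $X_n$ this means $X_n=O(n^\varepsilon a_n)$ for all $\varepsilon>0$. Events of probability $1-O(n^{-D})$ for all $D$ are called *overwhelming*. We write $\|\cdot\|$ for the $L^2$ norm and $z_\beta=\Phi^{-1}(\beta)$. Functions on $[0,1]$ are extended by zero.

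Fix an even $k\ge2$ and put $a=k+\frac12$.

**(A1)** $m\in C^{k+2}[0,1]$, $\sigma\in C^2[0,1]$ is positive, and $\sup_{n,i}E|\epsilon_i|^q<\infty$ for every $q$.

**(A2)** $K$ and $L$ are even Schwartz functions with integral one. Moreover $\int x^jK=0$ for $0<j<k$, and $\nu:=\int x^kK/k!\ne0$.

With $K_h=K(\cdot/h)/h$, the Gasser–Müller estimator is
$$\hat m_h(x)=\sum_iw_{i,h}(x)Y_i,\qquad w_{i,h}(x)=\int_{(i-1)/n}^{i/n}K_h(x-y)\,dy .$$
Let $\hat m_h^{[i]}$ be this estimator with $Y_i$ replaced by $(Y_{i-1}+Y_{i+1})/2$. For a weight $p$, and a family of weights $p_h$, put
$$FCV(h;p)=\frac1n\sum_ip(x_i)\big(Y_i-\hat m_h^{[i]}(x_i)\big)^2,\qquad \Psi(h)=h\,\partial_tFCV(t;p_h)\big|_{t=h}.$$
Bandwidths lie in $\mathcal H_n=[n^{-1+\delta},n^{-\lambda-\delta}]$, where $0<\delta<1/(2k+1)-\lambda$. We consider two selectors. In both, $p$ is a compactly supported $C^\infty$ probability density.

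- **Global case (G).** Here $\lambda=0$, $p_h=p$ is supported in $(0,1)$, and $\int p\,(m^{(k)})^2>0$. The bandwidth $\hat h$ minimizes $FCV(\cdot;p)$ over $\mathcal H_n$. Put $\operatorname{av}(\phi)=\int p\phi$.
- **Local case (L).** Here $0<\lambda<2/(6k+3)$, $\rho=n^{-\lambda}$, $p$ is even, and $m^{(k)}(x_0)\neq0$. The weights are $p_h(x)=(\rho/h)\,p(\rho(x-x_0)/h)$. The bandwidth $\hat h$ is the smallest zero of $\Psi$ in $\mathcal H_n$, or an endpoint if there is none. Put $\operatorname{av}(\phi)=\phi(x_0)$.

For a regression function $f$, define the asymptotically optimal bandwidth and the standardized bias at that bandwidth by
$$h_f^{2k+1}=\frac{\|K\|^2\operatorname{av}(\sigma^2)}{2kn\nu^2\operatorname{av}((f^{(k)})^2)},\qquad B_f=b_0f^{(k)}(x_0)\left(\frac{\operatorname{av}((m^{(k)})^2)}{\operatorname{av}((f^{(k)})^2)}\right)^{1/2}.\tag{2.1}$$
Here $h_0=h_m$, and $b_0=\nu h_0^k\sqrt{nh_0}/(\sigma(x_0)\|K\|)$ is a constant. We set
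$$\rho=h_0,\quad\eta=h_0^2\quad\text{in (G)},\qquad\qquad \eta=(h_0/\rho)^2\quad\text{in (L)}.$$
In both cases the cross-validation window is about $1/\rho$ bandwidths wide. Fix a compact interval $J\subset(0,1)$ whose interior contains $x_0$ and, in (G), the support of $p$.

The bootstrap observations are $Y_i^*=\tilde m(x_i)+\epsilon_i^*$, with a pilot estimator $\tilde m$.

**(A3)** Given the data, the $\epsilon_i^*$ are independent and centred, with variances $\hat\mu_2(x_i)$. We have $\max_{x_i\in J}|\hat\mu_2(x_i)-\sigma^2(x_i)|=\tilde O(h_0^2)$, and $\max_iE_*|\epsilon_i^*|^q=\tilde O(1)$ for every $q$.

**(A4)** $\tilde m$ is the Gasser–Müller estimator with kernel $L$ and bandwidth $\hat g$. For some nonrandom $g\asymp n^{-1/(2k+5)}$ and $0\le\tau\le g^{1/2}$, we have $\hat g/g-1=\tilde O(\tau)$.

Smoothing $(Y_i-Y_{i-1})^2/2$ with a bandwidth of order $n^{-1/5}$ gives the accuracy required in (A3). The third and fourth bootstrap moments play no role at the orders considered here. The order of $g$ is Sommerfeld's, and $g^{1/2}$ is the usual relative accuracy of a cross-validated $\hat g$. Note that $g^2=o(h_0)$.

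**Lemma 2.1** *Under (A1), (A2) and (A4),*
$$\sup_{[0,1]}|\tilde m|+\|\tilde m\|_{C^{k+2}(J)}=\tilde O(1),\qquad \sup_J|\tilde m^{(k)}-m^{(k)}|=\tilde O(g^2).\tag{2.2}$$
*Replacing $\hat g$ by $g$ changes $\tilde m^{(k)}$ by $\tilde O(\tau g^2)$, uniformly on $J$.*

Let $h_*$ be the selector applied to $Y^*$, and let $\hat V(h)=\sum_iw_{i,h}(x_0)^2\hat\mu_2(x_i)$. The root and its two bootstrap versions are
$$R=\frac{\hat m_{\hat h}(x_0)-m(x_0)}{\hat V(\hat h)^{1/2}},\qquad R^\circ=\frac{\hat m^*_{\hat h}(x_0)-\tilde m(x_0)}{\hat V(\hat h)^{1/2}},\qquad R^*=\frac{\hat m^*_{h_*}(x_0)-\tilde m(x_0)}{\hat V(h_*)^{1/2}}.$$
Denote the conditional $\beta$-quantiles of $R^\circ$ and $R^*$ by $q^\circ_\beta$ and $q^*_\beta$. The *frozen* interval $I^\circ$ and the *repeated* interval $I^*$ are obtained by inserting them in
$$\big[\hat m_{\hat h}(x_0)-\hat V(\hat h)^{1/2}q_{1-\alpha/2},\ \hat m_{\hat h}(x_0)-\hat V(\hat h)^{1/2}q_{\alpha/2}\big].$$

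## 3 Expansion of the cross-validated root

We treat the data and the bootstrap together. Call an array $f(x_i)+\varepsilon_i$, with nonrandom $f=f_n$ and independent centred errors, *admissible* if the following hold.

- $f$ satisfies the first bound in (2.2).
- The errors, and the variance estimates used in $\hat V$, satisfy the bounds in (A3).
- In (G), $f^{(k)}\to m^{(k)}$ uniformly on $J$. In (L), $f^{(k)}(x_0)/m^{(k)}(x_0)$ stays in a compact subset of $(0,\infty)$.

Model (1.1) is admissible. By lemma 2.1, so is the bootstrap model on an overwhelming event. Our estimates depend on the array only through the listed bounds, so they hold uniformly on that event.

Let $\xi$ be Gaussian white noise on $\mathbb R$. Let $I_2(A)$ be the double Wiener integral of the kernel of a symmetric operator $A$, that is, the centred quadratic form in $\xi$. Write $\mathsf K$ for convolution with $K_h$ and $\dot{\mathsf K}=\partial\mathsf K/\partial\log h$. Put
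$$A_h=\frac{h}{\|K\|^2\operatorname{av}(\sigma^2)}\big[\dot{\mathsf K}\,p_h(I-\mathsf K)+(I-\mathsf K)\,p_h\dot{\mathsf K}\big],\qquad e_h=\frac{\sigma K_h(x_0-\cdot)}{\|\sigma K_h(x_0-\cdot)\|},$$
$$W(h)=\xi(e_h),\qquad Z(h)=\begin{cases}I_2(\sigma A_h\sigma)&\text{in (G)},\\ I_2(\sigma A_h\sigma)+2\sqrt n\,\xi(\sigma A_hf)&\text{in (L)}.\end{cases}$$
Let $W_j$ and $Z_j$ be the $j$-th derivatives with respect to $\log h$.

The equation $e^{2at}=1+\sum_{j\ge0}Z_jt^j/j!$ has a unique solution $t=Z_0/(2a)+\cdots$ as a formal power series in $Z_0,Z_1,\dots$ without constant term. Fix $M\geq4$ with $\rho^{M/2}=O(\eta)$. Insert the solution in
$$\sum_{j\ge0}W_jt^j/j!+b(e^{at}-1)$$
and delete all monomials of degree at least $M$ in the $Z_j$. Call the resulting polynomial, evaluated at bandwidth $h$, $T(h,b)$. Every monomial of $T-W_0$ contains some $Z_j$.

**Lemma 3.1** *In an admissible model, uniformly for $h\asymp h_0$,*
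$$\|A_h\|_{op}=O(\rho),\qquad\|A_h\|_{HS}=O(\rho^{1/2}),\qquad\sqrt n\,\|A_hf\|=\tilde O(\rho^{5/2}),\tag{3.1}$$
*and the same holds for every derivative of $A_h$ in $\log h$. The errors can be coupled with $\xi$ so that, with $U=\log(\hat h/h_f)$ and for bounded nonrandom $b$,*
$$U=Z_0(h_f)/(2a)+\tilde O(\rho+\eta),\qquad R=W(\hat h)+B_fe^{aU}+\tilde O(h_0^2),\tag{3.2}$$
$$W(\hat h)+b(e^{aU}-1)=T(h_f,b)+\tilde O(\eta).\tag{3.3}$$
*In particular, $R=B_f+T(h_f,B_f)+\tilde O(\eta)$.*

For nonrandom $h$, $W(h)$ is standard normal. The next lemma measures how the selection disturbs this. Let $\chi(\omega)=\int K(x)\cos\omega x\,dx$ and
$$\gamma_K=\frac{2}{\pi(2k+1)\|K\|^4}\int_{\mathbb R}\chi(1-\chi)\,\omega\chi'\big(\tfrac12\chi+\omega\chi'\big)\,d\omega,\qquad \gamma_n=\gamma_K\frac{h_0\,p_{h_0}(x_0)\,\sigma^2(x_0)}{\operatorname{av}(\sigma^2)}.$$

**Lemma 3.2** *For $f=m$ and every polynomial $\psi$,*
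$$E\psi(T(h_0,0))=E\psi(W_0)+\gamma_nE\psi''(W_0)+O(\rho^2).$$
*If $\chi$ is positive and log-concave, then $\gamma_K>0$.*

The last condition holds for the kernel of order $k$ with $\chi(\omega)=\exp(-\omega^k/k)$. For the Gaussian kernel,
$$\gamma_K=\tfrac85\sqrt{2\pi}\Big(\frac1{6\sqrt3}-\frac1{32}\Big)\approx0.26 .$$

## 4 Coverage probabilities

We begin with the global selector. Put $D_g=L_g*m^{(k)}-m^{(k)}$, which is $O(g^2)$ on $J$, and
$$c_n=\frac{\nu L^{(k)}(0)}{\|K\|^2}\Big(\frac{h_0}g\Big)^{k+1},\qquad d_n^\circ=b_0D_g(x_0),\qquad d_n^*=d_n^\circ-B_m\frac{\operatorname{av}(m^{(k)}D_g)}{\operatorname{av}((m^{(k)})^2)}.$$

**Theorem 4.1** *Assume (A1)–(A4) and case (G). For fixed $0<\beta<1$,*
$$P(R\le q^\circ_\beta)=\beta+\varphi(z_\beta)\{d_n^\circ+z_\beta(c_n-\gamma_n)\}+\tilde O(h_0^2+\tau g^2),$$
$$P(R\le q^*_\beta)=\beta+\varphi(z_\beta)\{d_n^*+z_\beta c_n\}+\tilde O(h_0^2+\tau g^2).$$
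*With $z=z_{1-\alpha/2}$,*
$$P(m(x_0)\in I^\circ)=1-\alpha+2z\varphi(z)(c_n-\gamma_n)+\tilde O(h_0^2+\tau g^2),$$
$$P(m(x_0)\in I^*)=1-\alpha+2z\varphi(z)\,c_n+\tilde O(h_0^2+\tau g^2).$$

As powers of $n^{-1/((2k+1)(2k+5))}$, the terms have the following exponents.

| $h_0$ | $g^2$ | $(h_0/g)^{k+1}$ | $g^{5/2}$ | $h_0^2$ |
|---|---|---|---|---|
| $2k+5$ | $4k+2$ | $4k+4$ | $5k+\frac52$ | $4k+10$ |

Hence, if $\gamma_Kp(x_0)\ne0$, the error of $I^\circ$ has exact order $h_0$. If $L^{(k)}(0)\neq0$, the error of $I^*$ has the smaller exact order $(h_0/g)^{k+1}$. If $L^{(k)}(0)=0$ and $\tau=0$, it is $\tilde O(h_0^2)$, so repeated selection squares the error. The term $\gamma_n$ also vanishes if the weight is zero at $x_0$, but then the selector must depend on the point of interest.

In the local case, (2.1) gives $B_f=\pm(2k)^{-1/2}$, whatever the size of $f^{(k)}(x_0)$. This allows a much weaker assumption on the pilot.

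**(A4′)** $\tilde m$ satisfies the first bound in (2.2). On an overwhelming event, $\tilde m^{(k)}(x_0)/m^{(k)}(x_0)$ lies in a fixed compact subset of $(0,\infty)$.

The pilot of (A4) qualifies. So does $\pm(x-x_0)^k$, with the sign taken from the $k$-th derivative of that pilot at $x_0$.

**Theorem 4.2** *Assume (A1)–(A3) and case (L). Let $s$ be the sign of $\nu m^{(k)}(x_0)$, and recall that $\eta\asymp n^{-2/(2k+1)+2\lambda}$.*

*(i) There are functions $G_n$, depending only on $n,K,p$ and $\lambda$, such that*
$$\sup_z|P(sR\le z)-G_n(z)|=\tilde O(\eta).$$

*(ii) Under (A4′), for fixed $0<\beta<1$,*
$$\sup_z|P_*(R^*\le z)-P(R\le z)|=\tilde O(\eta),\qquad P(R\le q_\beta^*)=\beta+\tilde O(\eta).$$

*(iii) Under (A4),*
$$P(R\le q_\beta^\circ)=\beta-\gamma_K\,p(0)\,z_\beta\varphi(z_\beta)\,n^{-\lambda}+o(n^{-\lambda}).$$

The two-sided coverages follow by subtraction. As the cross-validation becomes more local, the frozen interval deteriorates while the bound for the repeated interval improves. For $k=2$ and $\lambda<4/45$, the bound in (ii) is smaller than the error $n^{-2/9}$ with which the pilot of (A4) estimates $m''(x_0)$.

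## 5 Proofs

We use three conventions.

- Bounds for linear and quadratic forms at a fixed bandwidth and location come from lemma 6.1. They hold uniformly by a union bound over a polynomially fine grid, since all derivatives involved are $\tilde O(n^C)$.
- The kernels decay faster than any power. Design points outside $J$ therefore contribute $\tilde O(n^{-D})$, for every $D$, to $\Psi$ and to the estimators at $x_0$.
- Suppose a distribution function is uniformly within $\tilde O(\eta)$ of a function with bounded Lipschitz constant. This remains true if the variable is changed by $\tilde O(\eta)$, or if $\le$ is replaced by $<$.

### Proof of lemma 2.1

Take a nonrandom bandwidth in $[g/2,2g]$ and $j\le k+2$. On $J$, the $j$-th derivative of the estimator is the convolution of $m^{(j)}$ with the rescaled $L$, plus a discretization error $O(n^{-1}g^{-j})$, plus a noise term
$$\tilde O\big((ng^{2j+1})^{-1/2}\big)=\tilde O(g^{k+2-j}).$$
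Also $\sup|\tilde m|\le C\max_i|Y_i|$. Since $L$ is even, (2.2) follows.

Differentiation in the logarithm of the bandwidth replaces $L$ by $-(xL)'$, which is even with integral zero. The same decomposition bounds this derivative of $\tilde m^{(k)}$ by $\tilde O(g^2)$, which proves the last claim. ∎

### Proof of lemma 3.1

*Step 1: kernel bounds.* Let $S$ be the matrix with $(SY)_i=\hat m_h^{[i]}(x_i)$. Its diagonal is zero, and $S_{ij}=w_{j,h}(x_i)$ for $|i-j|\ge2$. Put
$$\dot S=\partial S/\partial\log h,\qquad \Pi=\operatorname{diag}(p_h(x_i)),\qquad V(h)=\|K\|^2\operatorname{av}(\sigma^2)/(nh).$$
Then
$$\Psi(h)/V(h)=-Y^\top\mathsf aY,\qquad \mathsf a=\frac{\dot S^\top \Pi(I-S)+(I-S)^\top \Pi\dot S}{nV(h)}.$$
The operator $\dot{\mathsf K}$ is convolution with $\dot K_h$, where $\dot K=-(xK)'$. We have $\int x^j\dot K=j\int x^jK$ and $2\int K\dot K=-\|K\|^2$.

Write $N=nh$. Put $\rho_h=h$ in (G) and $\rho_h=\rho$ in (L). Then $hp_h=O(\rho_h)$, and the support of $p_h$ lies in an interval of length $O(h/\rho_h)$. For any fixed large $D$ let
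$$\mathcal E(x,y)=(1+|x-y|/h)^{-D}\,(1+\operatorname{dist}(x,\operatorname{supp}p_h)/h)^{-D}.$$
Uniformly on $\mathcal H_n$, the kernel of $A_h$ satisfies
$$|A_h(x,y)|+h|\nabla A_h(x,y)|\le C\rho_hh^{-1}\mathcal E(x,y),\tag{5.1}$$
$$|\mathsf a_{ij}-n^{-1}A_h(x_i,x_j)|\le C\rho_hN^{-1}\big(N^{-1}+1_{\{|i-j|\le1\}}\big)\mathcal E(x_i,x_j).\tag{5.2}$$
The second bound compares sums with integrals, using that the imputation changes only three entries in each row of $S$.

Bound (5.1) gives the first two claims in (3.1). The Frobenius norm of $\mathsf a$ is $O(\rho_h^{1/2})$, and that of the difference in (5.2) is $O((\rho_h/N)^{1/2})$.

Both $I-\mathsf K$ and $\dot{\mathsf K}$ annihilate polynomials of degree less than $k$. So $(I-\mathsf K)f$ and $\dot{\mathsf K}f$ have $C^2$ norm $\tilde O(h^k)$ on the support of $p_h$. Let $h\asymp h_0$. After multiplication by $hp_h$, their $j$-th derivatives are $\tilde O(\rho h^k(\rho/h)^j)$ for $j\le2$. The outer operators in $A_h$ map $\phi$ to a function of norm at most $Ch^2\|\phi''\|$. Hence
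$$\sqrt n\,\|A_hf\|=\tilde O\big(\sqrt n\,\rho^3h^k(h/\rho)^{1/2}\big)=\tilde O(\rho^{5/2}).$$
Likewise $A_hf$ has total variation $\tilde O(\rho h^k)$. Differentiation in $\log h$ produces kernels and weights with the same properties, so (3.1) holds for all derivatives.

*Step 2: localization.* Identify $f$ with the vector $(f(x_i))_i$. On the support of $p_h$, Taylor's formula gives
$$((I-S)f)_i=-\nu h^kf^{(k)}(x_i)+\tilde O(h^{k+2}+n^{-1}),$$
$$(\dot Sf)_i=k\nu h^kf^{(k)}(x_i)+\tilde O(h^{k+2}+n^{-1}).$$
Since $\dot S_{ii}=0$, the errors contribute $2n^{-1}\sum_{i,j}p_h(x_i)S_{ij}\dot S_{ij}E\varepsilon_j^2$ to $E\Psi(h)$. With $r_h=(h/h_f)^{2a}$, it follows that
$$E\Psi(h)/V(h)=r_h-1+(1+r_h)\,\tilde O(h^2+h_0^2+N^{-1}).\tag{5.3}$$
In (L), the term $(h/\rho)^2$ must be added inside the $\tilde O$. It comes from replacing $\int p_h\phi$ by $\phi(x_0)$ for $\phi=\sigma^2$ and $\phi=(f^{(k)})^2$, and uses that $p$ is even.

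The centred quadratic part of $Y^\top\mathsf aY$ is $\tilde O(\rho_h^{1/2})$. The linear part is
$$\tilde O\big((\rho_hN)^{1/2}(h^k+n^{-1})\big)=\tilde O\big(\rho_h^{1/2}(1+r_h)\big).$$
Thus, for some $c>0$ and uniformly on $\mathcal H_n$,
$$\Psi(h)/V(h)=r_h-1+(1+r_h)\tilde O(n^{-c}).$$
On an overwhelming event, $\Psi$ is negative at the left end of $\mathcal H_n$ and positive at the right end. In both cases (G) and (L), therefore, $\Psi(\hat h)=0$ and $U=\tilde O(n^{-c})$.

*Step 3: Gaussian approximation.* Now let $h\asymp h_0$, so that $N^{-1/2}\asymp h_0^k\le h_0^2$. By lemma 6.1(b), there are independent centred normal $\varepsilon_i'$ with the variances of the $\varepsilon_i$ such that
$$\max_j\Big|\sum_{i\le j}(\varepsilon_i-\varepsilon_i')\Big|=\tilde O(1).\tag{5.4}$$
We realize them as $\varepsilon_i'=(nE\varepsilon_i^2)^{1/2}\,\xi(1_{((i-1)/n,\,i/n]})$.

In the centred quadratic form, replacing $\mathsf a_{ij}$ by $n^{-1}A_h(x_i,x_j)$ costs $\tilde O(N^{-1/2})$, by (5.2). Replacing $\varepsilon$ by $\varepsilon'$ then leaves the mean unchanged and costs
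$$\sum_i(\varepsilon_i-\varepsilon'_i)u_i,\qquad u_i=n^{-1}\sum_jA_h(x_i,x_j)(\varepsilon_j+\varepsilon_j').$$
By (5.1), $u_{i+1}-u_i=\tilde O(\rho N^{-3/2})$, with rapid decay outside a set of $O(N/\rho)$ indices. Summation by parts and (5.4) bound the cost by $\tilde O(N^{-1/2})$.

The resulting form is the double Wiener integral of a step kernel. By (5.1) and the variance bound, this kernel is within $\tilde O(\rho^{1/2}(h_0^2+N^{-1}))$ of $\sigma A_h\sigma$ in $L^2$.

In the linear part $2\varepsilon^\top\mathsf af$, the vector $\mathsf af$ is within Euclidean distance $\tilde O(n^{-1/2})$ of $((A_hf)(x_i))_i$. Using (5.4) and the total variation bound of step 1, we get
$$2\varepsilon^\top\mathsf af=2\sqrt n\,\xi(\sigma A_hf)+\tilde O(h_0^2).$$
In (G) this whole term is $\tilde O(h_0^2)$, by (3.1). Together with (5.3), the equation $\Psi(\hat h)=0$ becomes
$$e^{2aU}=1+Z(h_fe^U)+\tilde O(\eta).\tag{5.5}$$

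For the root, we have
$$\hat V(h)=n^{-1}\|\sigma K_h(x_0-\cdot)\|^2(1+\tilde O(h_0^2))=\frac{\sigma^2(x_0)\|K\|^2}{nh}(1+\tilde O(h_0^2)).$$
The bias is $\nu h^kf^{(k)}(x_0)+\tilde O(h^{k+2})$. The standardized weights have total variation $O(N^{-1/2})$. So (5.4) gives the second part of (3.2).

*Step 4: solving (5.5).* Uniformly for $h\asymp h_0$, $W_j=\tilde O(1)$ and $Z_j=\tilde O(\rho^{1/2})$. On an overwhelming event, the derivative of $t\mapsto e^{2at}-1-Z(h_fe^t)$ is thus bounded below by a positive constant on $[-1,1]$.

By Taylor's formula, the formal solution truncated below degree $M$ makes this function $\tilde O(\rho^{M/2})$. By (5.5), the truncated solution therefore differs from $U$ by $\tilde O(\eta)$. This gives the first part of (3.2). A Taylor expansion of $W$ and of $e^{at}$ gives (3.3). ∎

### Proof of lemma 3.2

Let $F_j$ be the $j$-th derivative of $\psi(W(h))$ in $\log h$ at $h_0$. It is a polynomial in $W_0,\dots,W_j$. Since every $W(h)$ is standard normal, $EF_j=0$ for $j\ge1$.

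As formal series, $\psi(\sum W_jt^j/j!)=\sum F_jt^j/j!$. Hence $\psi(T(h_0,0))$ is the sum of $F_0+F_1Z_0/(2a)$, multiples of $F_jZ_iZ_{i'}$ with $j\in\{1,2\}$, and terms with at least three factors $Z_i$. By (3.1) and lemma 6.2, the last two kinds of terms have expectation $O(\rho^2)$.

Write $e=e_{h_0}$ and let $\dot e$ be its derivative in $\log h$. Then $\langle e,\dot e\rangle=0$, so $W_0$ and $W_1$ are independent. Gaussian integration by parts gives
$$E[F_1Z_0]=E[\psi'(W_0)W_1Z_0]=2\langle e,\sigma A_{h_0}\sigma\,\dot e\rangle\,E\psi''(W_0)+O(\rho^2).$$

In the inner product substitute $x=x_0+h_0y$, and replace $\sigma$ and $p_{h_0}$ by their values at $x_0$. The error is $O(\rho^2)$. The operators $\mathsf K$ and $\dot{\mathsf K}$ become the Fourier multipliers $\chi$ and $\omega\chi'$. The transforms of $e$ and $\dot e$ become $\chi/\|K\|$ and $(\frac12\chi+\omega\chi')/\|K\|$. Plancherel's formula yields
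$$a^{-1}\langle e,\sigma A_{h_0}\sigma\dot e\rangle=\gamma_n+O(\rho^2),$$
which proves the expansion.

Now let $\chi$ be positive and log-concave. It is nonincreasing on $[0,\infty)$, from $1$ to $0$, and $-\omega\chi'/\chi\ge-\log\chi$. Choose $\omega_*>0$ with $\chi(\omega_*)=e^{-1/2}$. Then $(\omega-\omega_*)(-\log\chi-\frac12)\ge0$ for $\omega\ge0$. Half of the integral in $\gamma_K$ equals
$$\int_0^\infty\chi^2(1-\chi)\Big(-\frac{\omega\chi'}\chi-\frac12\Big)\omega\,(-\chi')\,d\omega\ \ge\ \omega_*\int_0^1y^2(1-y)\big(-\log y-\tfrac12\big)\,dy=\frac{\omega_*}{144}.\quad∎$$

### Proof of theorem 4.1

Put $\eta'=h_0^2+\tau g^2$. Recall that $\rho=h_0$, so that $g^4+\rho g^2=O(h_0^2)$.

*Step 1: the law of the root.* Let $G(z;h,b)$ be the expansion of lemma 6.3 for $T(h,b)$, with $X=W(h)$ and a large fixed $r$. Its error is $O(\rho^2)$.

For a polynomial $\psi$, the difference $E\psi(T(h,b))-E\psi(W(h))$ is a finite sum of powers of $b$ times expectations of monomials in the $W_j,Z_j$. Each monomial contains some $Z_j$. Differentiation in $\log h$ or $b$ preserves this form, and $E\psi(W(h))$ is constant. By lemma 6.2, uniformly in $z$, $h\asymp h_0$ and bounded $b$,
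$$|G-\Phi|+|\partial_zG-\varphi|+|h\,\partial_hG|+|\partial_bG|=O(\rho).\tag{5.6}$$

In case (G) the function $G$ does not depend on $f$. Write $G_0=G(\cdot;h_0,B_m)$ and $\hat B=B_{\tilde m}$. By lemma 2.1, both $\log(h_{\tilde m}/h_0)$ and $\hat B-B_m$ are $\tilde O(g^2)$. Lemma 3.1 for the bootstrap model and (5.6) give
$$\sup_z|P_*(R^*\le z)-G_0(z-\hat B)|=\tilde O(h_0^2).$$
Let $t_\beta=z_\beta+O(\rho)$ solve $G_0(t_\beta)=\beta$. Then $q_\beta^*=\hat B+t_\beta+\tilde O(h_0^2)$, and so
$$R-q^*_\beta=T(h_0,B_m)-t_\beta-(\hat B-B_m)+\tilde O(h_0^2).\tag{5.7}$$

Given the data, $R^\circ$ is a sum of independent variables with total variance one. The Berry–Esseen inequality gives
$$q_\beta^\circ=z_\beta+b_0\tilde m^{(k)}(x_0)e^{aU}+\tilde O(h_0^2),\qquad U=\log(\hat h/h_0).$$
Therefore
$$R-q_\beta^\circ=T(h_0,0)-z_\beta-b_0(\tilde m-m)^{(k)}(x_0)\,e^{aU}+\tilde O(\eta).\tag{5.8}$$
This derivation of (5.8) is also valid in case (L).

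*Step 2: the pilot.* By lemma 2.1 and (5.4),
$$b_0(\tilde m-m)^{(k)}(x_0)=d_n^\circ+\zeta+\tilde O(\eta'),\qquad\zeta=b_0n^{-1/2}\,\xi\big(\sigma\,(L_g)^{(k)}(x_0-\cdot)\big).$$
The coupling error here is $\tilde O(n^{-1}g^{-k-1})=\tilde O(g^{k+4})$. The variable $\zeta$ is normal with standard deviation $O(g^2)$. As $K$ and $L^{(k)}$ are even,
$$E[\zeta W_0]=\frac{b_0\int\sigma^2(y)K_{h_0}(x_0-y)\,(L_g)^{(k)}(x_0-y)\,dy}{\sqrt n\,\|\sigma K_{h_0}(x_0-\cdot)\|}=c_n+O\big((h_0/g)^{k+3}\big).$$
The remainder is $O(h_0^2)$, because $4(k+3)>2(2k+5)$.

Since $pm^{(k)}$ is a compactly supported $C^2$ function, two integrations by parts bound the noise in $\int pm^{(k)}\tilde m^{(k)}$ by $\tilde O(n^{-1/2}g^{2-k})=\tilde O(g^{9/2})$. Linearizing (2.1), with remainder $\tilde O(g^4)$, we obtain
$$\hat B-B_m=d_n^*+\zeta+\tilde O(\eta').$$

*Step 3: repeated selection.* Put $T=T(h_0,B_m)$. By (5.7),
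$$R-q_\beta^*=T-\zeta-t_\beta-d_n^*+\tilde O(\eta').$$
Apply lemma 6.2, counting $\zeta/g^2$ among the linear variables. For every polynomial $\psi$,
$$\begin{aligned}E\psi(T-\zeta)&=E\psi(T)-E[\zeta\psi'(W_0)]+O(\rho g^2+g^4)\\&=E\psi(T)-c_nE\psi''(W_0)+O(h_0^2).\end{aligned}\tag{5.9}$$
For the Hermite polynomials, $EH_j''(W_0)$ equals $2$ if $j=2$ and $0$ otherwise. Lemma 6.3 therefore gives
$$P(T-\zeta\le z)=G_0(z)+c_nz\varphi(z)+O(h_0^2).$$
Evaluate this at $z=t_\beta+d_n^*$, using (5.6) and $|c_n|+|d_n^*|=O(g^2)$. This proves the expansion for $q_\beta^*$.

*Step 4: frozen bandwidth.* By (3.2), $e^{aU}=1+Z_0/2+\tilde O(\rho)$. So (5.8) becomes
$$R-q_\beta^\circ=T^\circ-z_\beta-d_n^\circ+\tilde O(\eta'),\qquad T^\circ=T(h_0,0)-\zeta-\tfrac12(d_n^\circ+\zeta)Z_0 .$$
By lemma 6.2, the last term of $T^\circ$ changes polynomial moments by $O(\rho g^2)$. Lemma 3.2 and the computation (5.9) give
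$$E\psi(T^\circ)=E\psi(W_0)+(\gamma_n-c_n)E\psi''(W_0)+O(h_0^2).$$
By lemma 6.3,
$$P(T^\circ\le z)=\Phi(z)+(c_n-\gamma_n)z\varphi(z)+O(h_0^2).$$
Evaluation at $z_\beta+d_n^\circ$ proves the expansion for $q_\beta^\circ$. In the two-sided coverages the terms $d_n^\circ$ and $d_n^*$ cancel, because $\varphi$ is even. ∎

### Proof of theorem 4.2

(i) We prove the claim for every admissible model. Changing the signs of all observations leaves $\hat h$ unchanged, so we may assume $s=1$. Then $B_f=B:=(2k)^{-1/2}$.

In $W$ and $Z$, replace $\sigma$ and $f$ by their Taylor polynomials at $x_0$, of degrees $1$ and $k+1$ respectively. The remainders of $\sigma$ and $f^{(k)}$ are $\tilde O(|x-x_0|^2)$, and the window has width $O(h_0/\rho)$. By (5.1), the quadratic part of each $Z_j$ changes by $\tilde O(\rho^{1/2}\eta)$. The linear part changes by
$$\tilde O\big(\sqrt n\,\rho h_0^k\eta\,(h_0/\rho)^{1/2}\big)=\tilde O(\rho^{1/2}\eta).$$
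Each $W_j$ changes by $\tilde O(h_0^2)$, also when its normalizing factor is replaced by $\sigma(x_0)\|K_h\|$.

Now substitute $x=x_0+h_fy$ and $h=h_fe^u$, and rescale the white noise. Since $A_h$ annihilates polynomials of degree less than $k$, the modified processes are
$$W=\frac{\xi(s_1K_{e^u})}{\|K_{e^u}\|},\qquad Z=I_2(s_1\bar A_us_1)+\frac{2B\|K\|}{\nu\,k!}\,\xi\big(s_1\bar A_u(s_2y^k)\big).\tag{5.10}$$
Here
$$\bar A_u=\frac\rho{\|K\|^2}\big[\dot{\mathsf K}\,p(\rho e^{-u}\cdot)(I-\mathsf K)+(I-\mathsf K)\,p(\rho e^{-u}\cdot)\dot{\mathsf K}\big],$$
with convolutions at bandwidth $e^u$, and $s_j(y)=1+\alpha_j\rho y$, where
$$\alpha_1=\frac{h_f\,\sigma'(x_0)}{\rho\,\sigma(x_0)},\qquad\alpha_2=\frac{h_f\,f^{(k+1)}(x_0)}{(k+1)\rho\,f^{(k)}(x_0)}.$$
Thus the model enters (5.10) only through $\boldsymbol\alpha=(\alpha_1,\alpha_2)$, and $|\boldsymbol\alpha|^2=\tilde O(\eta)$.

Let $T_{\boldsymbol\alpha}$ be the polynomial $T$ formed from (5.10) at $u=0$ with $b=B$. By lemma 3.1,
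$$R=B+T_{\boldsymbol\alpha}+\tilde O(\eta).$$
Each moment $EH_j(T_{\boldsymbol\alpha})$ is a polynomial in $\boldsymbol\alpha$ of bounded degree. Its coefficients are bounded, because $|\rho y|$ is bounded on the window and the kernels decay rapidly outside it.

The reflection $y\mapsto-y$ preserves the law of $\xi$. It leaves $K$, $p$ and $y^k$ unchanged, and turns $\boldsymbol\alpha$ into $-\boldsymbol\alpha$. So the moments have no terms linear in $\boldsymbol\alpha$, and
$$EH_j(T_{\boldsymbol\alpha})=EH_j(T_{\boldsymbol 0})+\tilde O(\eta).$$
With $X=\xi(K)/\|K\|$, the difference $T_{\boldsymbol\alpha}-X$ has $L^2$ norm $O(\rho^{1/2})$. Lemma 6.3 proves (i) with
$$G_n(z)=\Phi(z-B)-\varphi(z-B)\sum_{j=1}^r\frac{EH_j(T_{\boldsymbol 0})}{j!}H_{j-1}(z-B).$$

(ii) Again let $s=1$. Under (A4′), on an overwhelming event the bootstrap model is admissible and has the same sign. Both distribution functions are therefore within $\tilde O(\eta)$ of $G_n$.

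Since $G_n'(z)=\varphi(z-B)+o(1)$ uniformly, there is a nonrandom $t_\beta\to B+z_\beta$ with $G_n(t_\beta)=\beta$, and $q_\beta^*=t_\beta+\tilde O(\eta)$. The coverage statement follows from (i).

(iii) By (5.8) and lemma 2.1,
$$R-q^\circ_\beta=T(h_0,0)-z_\beta+\tilde O(g^2+\eta).$$
Lemmas 3.2 and 6.3 give
$$P(R\le q_\beta^\circ)=\beta-\gamma_nz_\beta\varphi(z_\beta)+\tilde O(\rho^2+g^2+\eta).$$
Here $\gamma_n=\gamma_Kp(0)\rho$. Since $\lambda<2/(6k+3)$, the remainder is $o(\rho)$. ∎

## 6 Some technical lemmas

The first lemma collects published results.

**Lemma 6.1** *Let $\varepsilon_i$ be independent and centred, and let $q>2$.*

*(a) (Whittle, 1960.) For real $b_i$ and $a_{ij}$,*
$$E\Big|\sum b_i\varepsilon_i\Big|^q\le C_q\Big(\sum b_i^2\Big)^{q/2}\max_iE|\varepsilon_i|^q,$$
$$E\Big|\sum a_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j)\Big|^q\le C_q\Big(\sum a_{ij}^2\Big)^{q/2}\max_iE|\varepsilon_i|^{2q}.$$

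*(b) (Sakhanenko, 1985.) The $\varepsilon_i$ can be coupled with independent centred normal $\varepsilon_i'$ of the same variances so that*
$$E\max_{j\le n}\Big|\sum_{i\le j}(\varepsilon_i-\varepsilon_i')\Big|^q\le C_q\sum_{i\le n}E|\varepsilon_i|^q.$$

*(c) (Hypercontractivity; see Janson, 1997.) On the sum of the Wiener chaoses of order at most $d$, the $L^q$ norm is at most $C_{q,d}$ times the $L^2$ norm.*

Letting $q$ grow slowly with $n$ in (b) gives (5.4).

**Lemma 6.2** *Let $P$ be a fixed polynomial in finitely many variables $\xi(e)$ with $\|e\|=O(1)$. Let $Q_i=I_2(A_i)+\xi(l_i)$, where $\|A_i\|_{op}=O(\rho)$, $\|A_i\|_{HS}=O(\rho^{1/2})$ and $\|l_i\|=O(\rho^2)$. Then*
$$E[PQ_1]=O(\rho),\qquad E[PQ_1Q_2]=EP\cdot E[Q_1Q_2]+O(\rho^2)=O(\rho),$$
*and $E[PQ_1\cdots Q_j]=O(\rho^2)$ for fixed $j\ge3$.*

*Proof.* By Hölder's inequality, the terms containing some $\xi(l_i)$ are $O(\rho^2)$. Expand the others by Wick's formula. Each diagram factors into chains and cycles. A chain through $i$ of the operators has the form $\langle e,A_1\cdots A_ie'\rangle=O(\rho^i)$. A cycle passes through $i\ge2$ operators and has the form $\operatorname{tr}(A_1\cdots A_i)=O(\rho^{i-1})$.

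For $j=1$ the operator lies on a chain. For $j=2$ the diagrams with a cycle sum to $EP\cdot E[I_2(A_1)I_2(A_2)]$, and the others are $O(\rho^2)$. For $j\ge3$ every diagram is $O(\rho^2)$. ∎

The last lemma shows that finitely many moments determine the distribution function of a small polynomial perturbation of a normal variable. Here $H_j$ denotes the monic Hermite polynomial.

**Lemma 6.3** *Let $X=\xi(e)$ with $\|e\|=1$. Let $\Delta$ belong to the sum of the chaoses of order at most $d$, with $E\Delta^2\le\kappa^2\le1$. For every $M$ and every $r\ge M(d+1)$,*
$$\sup_z\Big|P(X+\Delta\le z)-\Phi(z)+\varphi(z)\sum_{j=1}^r\frac{EH_j(X+\Delta)}{j!}H_{j-1}(z)\Big|\le C_{d,M,r}\,\kappa^M.$$

*Proof.* We may assume $d\ge1$. Write $\Delta=v(X)$ with $v=\sum_{j\le d}\theta_jH_j$, where the vector $\theta$ depends only on the noise orthogonal to $e$. Orthogonality and lemma 6.1(c) give $E|\theta|^q\le C_q\kappa^q$. We claim that, uniformly in $z$,
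$$P(X+v(X)\le z\mid\theta)=\Phi(z)+\sum_{j=1}^{M-1}\frac{(-1)^j}{j!}(\varphi v^j)^{(j-1)}(z)+O(|\theta|^M).\tag{6.1}$$
This is trivial if $\theta=0$ or if $|\theta|$ exceeds a small constant. Otherwise put $A=|\theta|^{-1/(2d)}$, so that $|v|+|v'|\le\frac12$ on $[-A,A]$.

For $|z|\le A-1$ and $0\le t\le1$, the equation $x+tv(x)=z$ has a unique solution $x_t$ in $[-A,A]$. The left side of (6.1) is $\Phi(x_1)+O(e^{-A^2/2})$. From $\partial_tx_t=-v(x_t)/(1+tv'(x_t))$ we get
$$|\partial_t^M\Phi(x_t)|\le C|\theta|^M(1+|x_t|)^C\varphi(x_t)\le C|\theta|^M.$$
By Lagrange's inversion formula, the Taylor coefficients of $\Phi(x_t)$ at $t=0$ are the terms displayed in (6.1). This proves the claim for $|z|\le A-1$. For other $z$, monotonicity and the Gaussian tails show that both sides are within $O(|\theta|^M)$ of $0$, or both of $1$.

Take expectations in (6.1). The main term becomes the distribution function of a signed measure $\mu$, whose density is $\varphi$ times a polynomial of degree at most $M(d+1)$. For a fixed polynomial $\psi$, integration by parts gives
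$$\int\psi\,d\mu=\sum_{j<M}\frac{E[\psi^{(j)}(X)\Delta^j]}{j!}=E\psi(X+\Delta)+O(\kappa^M).$$
Expanding the density of $\mu$ in Hermite polynomials and integrating completes the proof. ∎
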